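# Exact Capacity of Layered Neural Networks with Rippled Sigmoids

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Martin proved that a layered network with $P$ weights and shifts and $q$ outputs cannot learn more than $P/q$ patterns in a stable way. We show that $\lfloor P/q\rfloor$ is the exact capacity for analytic sigmoids with a periodic ripple in the tail, such as $\frac2\pi\arctan(t+\varepsilon\sin t)$ with $0<\varepsilon\le1$. Suppose that every hidden layer has at least $q$ neurons, the last hidden layer has at least $q+1$, and no two inputs agree in any coordinate. Then all responses to $k$ inputs can be learned exactly if, and only if, $k\le P/q$. The same holds for a typical continuous sigmoid, in the sense of Baire.

For networks with linear input and output layers, and for almost all inputs, the count is exact in two further cases: sine networks with hidden widths at least $q$, and single-output tanh networks in which one neuron of the last hidden layer is changed to a sine. Finally, we construct a strictly increasing continuous sigmoid with which four hidden neurons learn arbitrary scalar responses to any finite set of distinct inputs.

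## 1. INTRODUCTION

Teaching $k$ patterns to a network with $q$ outputs and $P$ parameters means solving $kq$ equations in $P$ unknowns. Martin (Reference 1, Theorem 4.2) proved, for every continuous sigmoid, that all values of the corresponding mapping are unstable when $k>P/q$. He called $P/q$ the capacity, while pointing out that the equations may have no solution below this bound.

Sufficient conditions for solvability have been given for threshold, sigmoid, and ReLU networks (References 2 through 6). For general non-polynomial analytic activations, Madden and Thrampoulidis (Reference 7) showed that one hidden layer of $m$ neurons learns about $md/2$ generic patterns in $\mathbb R^d$, against an upper bound of $m(d+2)$. Madden (Reference 8) found the number of neurons needed by a deep network to within a factor of two. Approximate learning by periodic networks was studied in Reference 9. We know of no earlier result that attains the count exactly for general depths and widths.

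In this paper the count is attained exactly, for all responses, at every depth, and with vector outputs. The price is that the activation, or at least one neuron, must oscillate. We also require that no hidden layer be narrower than the output layer, and for sigmoids that the last hidden layer be wider.

Several ideas are borrowed. It is classical that Kronecker's theorem lets an oscillating neuron *approximate* arbitrary data. Yarotsky (Reference 10) gives an account, including the use of an inner nonlinearity to obtain rational independence. Sontag (Reference 3) hid such an oscillation in an analytic sigmoid. Dividing the patterns among the neurons goes back to Baum (Reference 2). References 6 through 8 pass from a Jacobian of full rank to exact learning by doubling a layer, which costs a factor of two. Our method avoids this doubling. The oscillation sets the *values* of the neurons, and each value can be reached with either of two *slopes*. This binary freedom is enough to give the Jacobian full rank at an exact solution of a limiting system.

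Section 2 describes the networks, and Section 3 shows how solutions of limiting systems yield true solutions. The main results are in Section 4, with the technical proofs in the Appendix. Section 5 treats the least number of neurons, and Section 6 is a summary.

## 2. LAYERED NEURAL NETWORKS AND THEIR SIGMOIDS

An *architecture* is a tuple $\bar m=(m_1,\dots,m_{L+1})$ of positive integers. Put $d=m_1$ and $q=m_{L+1}$. Layers $2,\dots,L$ are *hidden*. Let $S:\mathbb R\to\mathbb R$ be continuous, and apply it to vectors coordinatewise. The network of Reference 1, which we call the *full net*, sends $x\in\mathbb R^d$ to $h_{L+1}$, where

$$h_1=S(x+\beta_1),\qquad z_{l+1}=W_lh_l+\beta_{l+1},\qquad h_{l+1}=S(z_{l+1})\quad(1\le l\le L).\tag{2.1}$$

The *plain net*, which is the usual model today, has $h_1=x$ and output $z_{L+1}$. Let $M=\sum_l m_lm_{l+1}$ and $N=\sum_l m_l$. The number of parameters is

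$$P=M+N\ \text{ (full net)},\qquad P=M+N-d\ \text{ (plain net)}.$$

A *sigmoid* is a continuous nondecreasing function with limits $\pm1$ at $\pm\infty$. A real-analytic sigmoid is a homeomorphism of $\mathbb R$ onto $(-1,1)$.

**Definition 2.1** - A continuous function $S$ is *rippled*, with *drift* $\alpha$, if there are real sequences $c_\nu,c'_\nu,\tau_\nu$ and a nonconstant periodic $C^1$ function $p$ such that

$$c_\nu S(t+\tau_\nu)+c'_\nu\ \to\ \varphi(t)=\alpha t+p(t)\quad\text{uniformly on bounded sets.}\tag{2.2}$$

After rescaling we may take $\alpha\in\{0,1\}$. If $S$ is a sigmoid, then $\varphi$ is monotone, so $\alpha=1$.

**Example 2.1** - The sine (Reference 14) is rippled with drift 0. The Snake function $t+\sin^2t$ (Reference 15) is rippled with drift 1. As $\tau\to\infty$, we have $\tau^2[\arctan(\tau+s)-\arctan\tau]\to s$ uniformly for bounded $s$. Taking $\tau_\nu=2\pi\nu$, we see that

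$$S_\varepsilon(t)=\tfrac2\pi\arctan(t+\varepsilon\sin t),\qquad0<\varepsilon\le1,$$

is an analytic rippled sigmoid. (The symbol //// closes proofs, remarks, and examples.) ////

## 3. THE EQUATIONS OF LEARNING AND THEIR LIMITS

Fix inputs $x_1,\dots,x_k$, and collect the parameters in $\theta\in\mathbb R^P$. Define

$$G(\theta)=\big(z_{L+1}(x_1),\dots,z_{L+1}(x_k)\big)\in\mathbb R^{kq},\qquad F=S\circ G.$$

The equations of learning prescribe $F(\theta)$ for a full net and $G(\theta)$ for a plain net. A value of $F$ is *stable* if every continuous mapping sufficiently close to $F$, uniformly, also takes that value (References 1 and 16). We use a local form of this notion.

**Definition 3.1** - Let $G$ and $G'$ be continuous mappings from Euclidean spaces into $\mathbb R^n$.

(a) A point $y$ is a *firm value* of $G$ if there are a compact set $K$ and a $\delta>0$ such that every continuous $g:K\to\mathbb R^n$ with $|g-G|\le\delta$ on $K$ takes the value $y$.

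(b) $G'$ is a *limit* of $G$ if there are continuous substitutions $\rho_\nu$ such that $G\circ\rho_\nu\to G'$ uniformly on compact sets.

**Lemma 3.1** - (a) If $G(\theta_0)=y$ and $G$ has a surjective derivative at $\theta_0$, then $y$ is a firm value of $G$. (b) A firm value of a limit of $G$ is a firm value of $G$.

*Proof* - (a) Let $E$ be a right inverse of the derivative. For small $r>0$ we have $|G(\theta_0+Ev)-y-v|\le r/2$ on the ball $|v|\le r$. Let $K$ be the image of this ball under $v\mapsto\theta_0+Ev$, and let $\delta=r/2$. For $g$ as in Definition 3.1, the mapping $v\mapsto v+y-g(\theta_0+Ev)$ sends the ball into itself. By Brouwer's theorem it has a fixed point, and there $g=y$.

(b) Let $K$ and $\delta$ serve for $G'$. Choose $\nu$ with $|G\circ\rho_\nu-G'|\le\delta/2$ on $K$. Then $\rho_\nu(K)$ and $\delta/2$ serve for $G$. ////

**Remark 3.1** - In any of the layers $1,\dots,L$ that uses $S$, replacing $S(t)$ by $cS(t+\tau)+c'$ is a continuous substitution in the parameters. The shifts absorb $\tau$, and the next layer absorbs $c$ and $c'$. Suppose a sequence of such functions converges to $\varphi$ uniformly on bounded sets. By induction on the layers, the mapping obtained by using $\varphi$ in those layers is then a limit of $G$. ////

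Our other limits come from Kronecker's theorem. Numbers are *rationally independent* if they are linearly independent over $\mathbb Q$.

**Fact 3.1** (Reference 17, Chapter 23) - Let $\omega_1,\dots,\omega_n$ be rationally independent, let $T>0$, and let $\psi\in\mathbb R^n$. There is a sequence $R\to\infty$ along which $R\omega_j\to\psi_j$ modulo $T$ for every $j$.

We shall also use, without comment, the fact that the zero set of a nonzero analytic function on Euclidean space has measure zero.

## 4. EXACT CAPACITY OF A LAYERED NEURAL NETWORK

**Definition 4.1** - An architecture is *admissible* if $L\ge2$, every hidden layer has at least $q$ neurons, and $m_L\ge q+1$. Inputs are *separated* if no two of them agree in any coordinate. They are *independent* if any $d+1$ or fewer of them are affinely independent and, in each coordinate, their $k$ entries are rationally independent.

Almost all inputs are separated and independent. When $q=1$, admissibility asks only for a last hidden layer with at least two neurons.

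**Theorem 4.1** - Consider a full net with an analytic rippled sigmoid, an admissible architecture, and $k$ separated inputs.

(a) If $k\le P/q$, then $F$ maps onto $(-1,1)^{kq}$, and a dense open set of its values is stable.

(b) If $k>P/q$, then the range of $F$ has measure zero.

Part (a) is the main result. For these networks it turns Martin's theorem into an equivalence: all values of $F$ are unstable exactly when $k>P/q$. The next two theorems concern plain nets.

**Theorem 4.2** - Consider a plain net with a rippled activation $S$ and $k$ independent inputs. Assume one of the following:

(i) the drift is 0, $L\ge2$, and every hidden layer has at least $q$ neurons;

(ii) the drift is 1, the architecture is admissible, and $d>q$.

If $k\le P/q$, then $G$ maps onto $\mathbb R^{kq}$. If $k>P/q$ and $S$ is locally Lipschitz, then the range of $G$ has measure zero.

**Theorem 4.3** - Consider a plain net with $q=1$, $L\ge2$, and arbitrary widths. Let one neuron of the last hidden layer use $\sin$, and let all other hidden neurons use $\tanh$. For almost every choice of $k$ inputs, $G$ maps onto $\mathbb R^k$ if, and only if, $k\le P$.

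The statements for $k>P/q$ are standard, since a locally Lipschitz image of $\mathbb R^P$ in a space of higher dimension has measure zero. The rest of Theorem 4.3 is proved in the Appendix. The rest of Theorems 4.1 and 4.2 follows from the next proposition, which is also proved there.

**Proposition 4.1** - Under the hypotheses of Theorem 4.1 or Theorem 4.2, suppose that $m_L+1\le k\le P/q$ and that $y_1,\dots,y_k$ affinely span $\mathbb R^q$. Then $y=(y_1,\dots,y_k)$ is a firm value of $G$.

*Proof of Theorems 4.1 and 4.2* - Let $k\le P/q$. We can write $P/q=m_L+1+P'/q$, where $P'\ge0$ does not depend on $q$. If $k<m_L+1$, we may therefore add patterns until $k=m_L+1$, keeping the inputs separated or independent. Deleting these patterns again preserves firmness, because a perturbation of the remaining coordinates of $G$ can be completed by the unperturbed deleted coordinates. Hence $y$ is firm whenever the affine span of the $y_i$ has dimension $\min(k-1,q)$. Such $y$ form a dense open set.

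Now let the affine span have any dimension $r<q$. If $r=0$, take $W_L=0$. Otherwise write $y_i=y_0+Ey_i'$, where the $y'_i$ affinely span $\mathbb R^r$. Reducing the number of outputs to $r$ preserves the hypotheses and does not decrease $P/q$. So the smaller net attains $y'$, and composing its last affine map with $y'\mapsto y_0+Ey'$ gives $y$. Thus $G$ is onto.

In Theorem 4.1, $S$ is a homeomorphism onto $(-1,1)$, so $F$ maps onto the open cube. If $g$ is close enough to $F$ on a compact set, then $S^{-1}\circ g$ is defined and close to $G$ there. Firm values of $G$ therefore give stable values of $F$. ////

**Example 4.1** - The ripple cannot simply be omitted. Take the full net $(1,m,1)$ with $m\ge2$. With $S_\varepsilon$ its capacity is exactly $3m+2$, however small $\varepsilon>0$ is. With $\varepsilon=0$ a standard count applies (compare Reference 3). The derivative of $z_3$ with respect to $h_1$ is a rational function whose numerator has degree at most $2m-2$. Alternating responses at $2m+1$ increasing inputs would force $2m-1$ changes of sign. So the capacity is at most $2m$. ////

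**Example 4.2** - Some condition on the widths is needed as well. With a sigmoid, the net $(1,1,1)$ is monotone and fails on three patterns, although $P=5$. If $m_L<q$, the vectors $z_{L+1}(x_i)$ lie in an affine subspace of dimension $m_L$. Such a net fails on $m_L+2$ patterns, however large $P/q$ is. ////

Martin's theorem assumes only continuity, so we return to that class. The sigmoids form a complete metric space under the uniform distance. A subset is *residual* if it contains a countable intersection of dense open sets.

**Theorem 4.4** - There is a residual set of sigmoids whose full nets have both of the following properties.

(a) For every admissible architecture and all separated inputs with $k\le P/q$, the range of $F$ contains $(-1,1)^{kq}$.

(b) For every architecture and all inputs with $k>P/q$, the range of $F$ has measure zero.

**Theorem 4.5** - There is a strictly increasing sigmoid with the following property. For all $d$ and $k$ and any $k$ distinct inputs, the mapping $F$ of the full net $(d,2,2,1)$ is onto $(-1,1)^k$.

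*Proofs* - See Appendix.

**Remark 4.1** - In Theorem 4.5, once $k>3d+11$, every value is unstable and yet every response can be learned. Thus instability alone does not bound the number of learnable patterns, and Theorem 4.4(b) cannot be extended to all sigmoids. The possibility of space-filling behavior was raised in Reference 7. Our construction adapts Schoenberg's curve (Reference 12). Both theorems use the device, due to Maiorov and Pinkus (Reference 11), of storing countably many functions along one sigmoid. ////

## 5. APPLICATIONS

Reference 1 also finds architectures that maximize $P/q$ for a given number of neurons. One of them, from its Theorem 5.2(b), now gives nearly the smallest network that actually learns.

**Theorem 5.1** - Fix $d$ and $q$. Consider either full nets with an analytic rippled sigmoid and $k$ separated inputs, or plain sine nets with $k$ independent inputs. Let $N(k)$ be the least $N$, over all depths and widths, for which every response can be learned. If

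$$n=\big\lceil\sqrt{kq+dq+d+1}\,\big\rceil-1\ \ge\ \max(2q,\,d+q+1),$$

then

$$2\sqrt{kq+1}-2\ \le\ N(k)\ <\ 2\sqrt{kq+dq+d+1}.$$

*Proof* - Every weight joins an odd-numbered layer to an even-numbered one, so $M\le N^2/4$. Learning every response requires $kq\le P\le N^2/4+N$, which is the lower bound.

The architecture $(d,\,n-q,\,n-d,\,q)$ is admissible and has $N=2n$ and $M=n^2-dq$. Hence $P\ge n^2+2n-dq-d\ge kq$, and Theorem 4.1 or Theorem 4.2 applies. ////

For large $k$ the two bounds differ by less than three neurons. Reference 8 covers many more activations, but its bounds have leading terms $\sqrt{2kq}$ and $2\sqrt{2kq}$.

## 6. SUMMARY AND CONCLUSIONS

For admissible architectures and separated inputs, $k\le P/q$ is necessary and sufficient for learning all responses, both for analytic rippled sigmoids and for typical sigmoids. For almost all inputs, the count is also exact for plain sine nets with hidden widths at least $q$, and for plain single-output tanh nets with one sine neuron in the last hidden layer. For some continuous sigmoids the count is not an upper bound at all.

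The proofs use very large weights and give no estimate of their size. They do not determine the capacity of pure tanh networks, or of networks with a hidden layer narrower than the output. The exceptional inputs in Theorems 4.2 and 4.3 have measure zero, but we have not shown that they lie in the zero set of one analytic function, which is the meaning of "generic" in References 7 and 8.

## Appendix

## PROOF OF PROPOSITION 4.1 AND THEOREMS 4.3, 4.4, AND 4.5

**Lemma A.1** - Let $p$ be nonconstant, periodic, and $C^1$. There is an open interval each of whose points is the value of $p$ at two arguments where $p'$ differs.

*Proof* - By Sard's theorem, $p$ has a regular value strictly between its minimum and maximum. It crosses this value with positive derivative on the way from a minimum to a maximum, and with negative derivative on the way to the next minimum. The inverse function theorem gives the same for all nearby values. ////

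We next describe the Jacobian that will occur. Fix matrices $A_l$ of size $m_{l+1}\times m_l$, vectors $f_{l,i}\in\mathbb R^{m_l+1}$, and diagonal $m_l\times m_l$ matrices $D_{l,i}$, for $1\le l\le L$ and $1\le i\le k$. The variables are $u\in\mathbb R^d$ and matrices $X_l$ of size $m_{l+1}\times(m_l+1)$. Put

$$\zeta_{2,i}=X_1f_{1,i}+A_1D_{1,i}u,\qquad \zeta_{l+1,i}=X_lf_{l,i}+A_lD_{l,i}\zeta_{l,i}\quad(2\le l\le L).\tag{A.1}$$

For plain nets $u$ is omitted. In both cases there are $P$ variables. Let $\mathcal J$ be the linear map sending them to $(\zeta_{L+1,i})_{i\le k}$.

For $1\le j\le m_2$, put $\Gamma_j=\{c:1\le c\le d,\ c\equiv j \bmod m_2\}$ for full nets and $\Gamma_j=\emptyset$ for plain nets. We need three conditions.

(H1) All minors of $A_2,\dots,A_L$ are nonzero.

(H2) For $2\le l<L$, any $m_l+1$ or fewer of the vectors $f_{l,i}$ are linearly independent. The vectors $f_{L,i}$ span $\mathbb R^{m_L+1}$.

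(H3) Every set of coordinates $\zeta_{2,i,j}$ in which each $j$ occurs at most $d+1+|\Gamma_j|$ times is a linearly independent set of linear forms.

For a plain net with independent inputs and $f_{1,i}=(1,x_i)$, Condition (H3) holds, because different $j$ involve different rows of $X_1$.

**Lemma A.2** - Let $L\ge2$, let all hidden widths be at least $q$, and let $kq\le P$. Assume (H1) through (H3). For each diagonal entry of each $D_{l,i}$ with $l\ge2$, let two distinct values be permitted. Then some permitted choice makes $\mathcal J$ surjective.

*Proof* - *Step 1.* We first ignore the permitted values and make $\mathcal J$ surjective with entries 0 and 1.

Set aside $m_L+1$ patterns whose vectors $f_{L,i}$ form a basis, and give them $D_{l,i}=0$ for $l\ge2$. Their outputs depend only on $X_L$ and can be prescribed freely. It remains to prove surjectivity for the other $k'=k-m_L-1$ patterns with $X_L=0$.

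Put $n_2=\sum_j(d+1+|\Gamma_j|)$ and $n_l=m_l(m_{l-1}+1)$ for $3\le l\le L$. Then

$$k'q\le P-q(m_L+1)=n_2+\dots+n_L.$$

Give each of the $k'$ patterns $q$ tokens, and list the tokens pattern by pattern. Deal the first $n_2$ to layer 2, the next $n_3$ to layer 3, and so on until none is left. Within layer $l$, deal cyclically to neurons $1,\dots,m_l,1,\dots$. This has three consequences.

- No neuron gets two tokens of one pattern, because $q\le m_l$.
- Neuron $j$ of layer 2 gets at most $d+1+|\Gamma_j|$ tokens. A neuron of layer $l\ge3$ gets at most $m_{l-1}+1$.
- For each $l$, at most one pattern has tokens both in layer $l$ and in earlier layers.

Let $E_{l,i}$ be the set of neurons of layer $l$ that hold a token of pattern $i$. Choose a set $B_{l,i}\supset E_{l,i}$ of neurons of layer $l$ with

$$|B_{l,i}|=|E_{2,i}|+\dots+|E_{l,i}|.$$

This is possible because the sum is at most $q$. Let $D_{l,i}$ have ones on $B_{l,i}$ and zeros elsewhere.

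We claim that for each $l=2,\dots,L$ the forms $\zeta_{l,i,j}$, with $j\in B_{l,i}$ and $i$ ranging over the $k'$ patterns, are linearly independent. For $l=2$ this is (H3). Let $l\ge3$, and suppose $\sum_{i,j}\lambda_{ij}\zeta_{l,i,j}=0$, where the row vector $\lambda_i$ is supported on $B_{l,i}$. Since $\zeta_{l-1,i}$ does not involve $X_{l-1}$, Equation A.1 and the induction hypothesis give

$$\sum_i\lambda_{ij}f_{l-1,i}=0\quad\text{for every }j,\tag{A.2}$$

$$(\lambda_iA_{l-1})_c=0\quad\text{for every }i\text{ and every }c\in B_{l-1,i}.\tag{A.3}$$

If $E_{l,i}$ is empty, then $|B_{l,i}|=|B_{l-1,i}|$, so Equation A.3 and (H1) give $\lambda_i=0$. Every other pattern has $B_{l,i}=E_{l,i}$, with at most one exception $i_0$.

For $j\in E_{l,i_0}$, only patterns with a token at neuron $j$ now contribute to Equation A.2. There are at most $m_{l-1}+1$ of them, so $\lambda_{i_0j}=0$ by (H2). Thus $\lambda_{i_0}$ is supported on $B_{l,i_0}\setminus E_{l,i_0}$, which has $|B_{l-1,i_0}|$ elements. Equation A.3 and (H1) give $\lambda_{i_0}=0$.

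At this point, for every $j$, only patterns with a token at $j$ contribute to Equation A.2. By (H2), $\lambda=0$, and the claim follows.

Finally, $|B_{L,i}|=q$ for each of the $k'$ patterns, and the corresponding $q$ columns of $A_L$ are independent. The claim for $l=L$ therefore shows that $\mathcal J$ is surjective.

*Step 2.* By Step 1, some $kq\times kq$ minor $\Delta$ of $\mathcal J$ is a nonzero polynomial in the diagonal entries. Let $s$ be the $j$th diagonal entry of $D_{l,i}$. It enters $\mathcal J$ only through the term

$$s\,\zeta_{l,i,j}\,(A_LD_{L,i})\cdots(A_{l+1}D_{l+1,i})A_le_j$$

of $\zeta_{L+1,i}$. This term is $s$ times a linear map of rank at most one that does not depend on $s$. Hence $\Delta$ has degree at most one in each entry. By induction on the number of variables, such a polynomial cannot vanish on a whole product of two-point sets. ////

**Lemma A.3** - Consider a full net with an analytic sigmoid and separated inputs, and let $V_0$ be a proper subspace of $\mathbb R^k$. Almost every $\gamma\in\mathbb R^d$ has the following properties.

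(a) The numbers $t_i=S(x_{i1}+\gamma_1)$ are rationally independent, and $(t_i)\notin V_0$.

(b) With $f_{1,i}=(1,S(x_i+\gamma))$ and $D_{1,i}=\operatorname{diag}S'(x_i+\gamma)$, Condition (H3) holds for almost every $A_1$.

*Proof* - For distinct $s_1,\dots,s_n$ put $\Theta(b)=(S(s_1+b),\dots,S(s_n+b))$. Suppose $\lambda\cdot\Theta\equiv0$. Differentiate and take Fourier transforms. Since $S'\ge0$ has integral 2, its transform is nonzero near 0. Hence $\sum_i\lambda_i\exp(\sqrt{-1}\,s_i\xi)=0$ for small $\xi$, which forces $\lambda=0$. It follows that $\Theta(b)$ avoids any given proper subspace for almost every $b$. Applied to $V_0$ and to the countably many rational hyperplanes, this proves (a).

Next let $V\subset\mathbb R^n$ have codimension at least 2. Then $\Theta(b)$ and $\Theta'(b)$ are independent modulo $V$ for some $b$. Otherwise, on an interval where the image of $\Theta$ in $\mathbb R^n/V$ is nonzero, that image would have constant direction, and $\Theta$ would stay in a proper subspace.

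Fix $j$ and a set of $n\le d+1+|\Gamma_j|$ patterns. Form the matrix with one row for each of these patterns and with columns

$$1,\qquad S(x_{ic}+\gamma_c)\ \ (1\le c\le d),\qquad S'(x_{ic}+\gamma_c)\ \ (c\in\Gamma_j).$$

By the last two paragraphs, we can choose $\gamma_1,\gamma_2,\dots$ in turn so that every new column raises the rank until the rank is $n$. So for almost every $\gamma$, all of these finitely many matrices have independent rows.

Fix such a $\gamma$. Let $(A_1)_{jc}$ be 1 for $c\in\Gamma_j$ and 0 otherwise. Different $j$ then involve disjoint sets of variables, and (H3) holds. Since (H3) is a finite set of full-rank conditions on matrices that are polynomial in $A_1$, it holds for almost every $A_1$. ////

**Proof of Proposition 4.1** - By Remark 3.1 and Lemma 3.1(b), we may assume that the hidden layers use $\varphi(t)=\alpha t+p(t)$, with $\alpha\in\{0,1\}$. After subtracting a constant from $p$, the interval of Lemma A.1 contains $(-2\eta,2\eta)$ for some $\eta>0$. Below, $o(1)$ is uniform on bounded sets of the new variables.

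**Case $\alpha=1$.** One large signal is sent through all the hidden layers, where it fixes the phases of the ripple. It is cancelled at the output.

*The input layer.* Let $V_0\subset\mathbb R^k$ be spanned by the vector of ones and the $q$ coordinate columns of $y$. It has dimension $q+1$, while $k\ge m_L+1\ge q+2$.

For a full net, take $\gamma$, $t_i$, $f_{1,i}$, and $D_{1,i}$ from Lemma A.3, and put $g_i(u)=S(x_i+\gamma+u)$.

For a plain net, the vector of ones and the input columns span a space of dimension $\min(k,d+1)\ge q+2$. So some input column lies outside $V_0$, and we number it first. Put $t_i=x_{i1}$, $g_i=x_i$, and $f_{1,i}=(1,x_i)$, and omit $u$ in what follows.

In both cases the $t_i$ are rationally independent and $(t_i)\notin V_0$. Let $\Pi=I-e_1e_1^T$ on $\mathbb R^d$.

*The matrices.* Put $a_2=A_1e_1$ and $a_{l+1}=A_la_l$. The coordinates $a_{l,j}$, for $2\le l\le L$, are linearly independent polynomials in $A_1,\dots,A_{L-1}$. Indeed, different $l$ give different degrees, and different $j$ use different rows of $A_{l-1}$. So every nontrivial rational combination of the products $t_ia_{l,j}$ is a nonzero polynomial.

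Consequently, for almost every choice of $A_1,\dots,A_{L-1}$, all these products are rationally independent, all minors are nonzero, and (H3) holds. Make such a choice so small that the coordinates of each $A_1\Pi g_i(0)$ lie in $(-\eta,\eta)$ and all absolute row sums are at most 1.

The vector $a_L$ has no zero coordinate, and $m_L>q$. Hence any $q$ columns of a matrix $A_L$ with $A_La_L=0$ can be prescribed freely, and no minor vanishes identically on this linear space of matrices. Choose $A_L$ in it with all minors nonzero. Scale $A_L$ so that the image of $(-\eta,\eta)^{m_L}$ contains every $y_i$. Now (H1) holds and $a_{L+1}=0$.

*The values.* For $2\le l\le L$, choose an $(m_l-1)\times m_l$ matrix $Q_l$ with kernel $\mathbb Ra_l$, and a row vector $r_l$ with $r_la_l=1$. Let the first $q$ rows of $Q_L$ be those of $A_L$. Choose $v_{l,i}\in(-\eta,\eta)^{m_l}$, with $A_Lv_{L,i}=y_i$, so that the vectors

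$$f_{l,i}=(1,\ t_i,\ Q_lv_{l,i})$$

satisfy (H2). For $l<L$ this is possible because the $t_i$ are distinct and the remaining entries range over an open set. For $l=L$ the first $q+2$ entries are $(1,t_i,y_i)$, and they form a matrix of rank $q+2$ because $(t_i)\notin V_0$. The remaining entries again range over an open set, and $k\ge m_L+1$.

*The slopes.* Put $z^0_{2,i}=A_1\Pi g_i(0)$ and $z^0_{l,i}=A_{l-1}v_{l-1,i}$ for $3\le l\le L$. The coordinates of $v_{l,i}-z^0_{l,i}$ lie in $(-2\eta,2\eta)$. By Lemma A.1 there are vectors $\psi_{l,i}$ with

$$p(z^0_{l,i}+\psi_{l,i})=v_{l,i}-z^0_{l,i},\tag{A.4}$$

and each diagonal entry of $D_{l,i}=I+\operatorname{diag}p'(z^0_{l,i}+\psi_{l,i})$ can independently be given either of two values. By Lemma A.2, choose the $\psi_{l,i}$ so that $\mathcal J$ is surjective.

*The limit.* By Fact 3.1, let $R\to\infty$ so that $Rt_ia_l\to\psi_{l,i}$ modulo the period of $p$, for all $i$ and all $2\le l\le L$. Write $X_1=(b_1\,|\,X_1')$ and $X_l=(b_l\,|\,\xi_l\,|\,X'_l)$ for $l\ge2$, where $b_l$ and $\xi_l$ are single columns. Substitute

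$$\beta_1=\gamma+R^{-1}u_1e_1+\Pi u,\qquad W_1=Ra_2e_1^T+A_1\Pi+X'_1,$$

$$W_l=A_l+X_l'Q_l+R^{-1}\xi_lr_l\quad(l\ge2),\qquad\beta_{l+1}=b_l\quad(l\ge1).$$

Using $Q_la_l=0$, $r_la_l=1$, and the uniform continuity of $p$, we obtain by induction

$$z_l(x_i)=Rt_ia_l+\tilde z_{l,i}+o(1)\quad(2\le l\le L+1),$$

$$h_l(x_i)=Rt_ia_l+\tilde h_{l,i}+o(1)\quad(2\le l\le L),$$

where

$$\begin{aligned}
\tilde z_{2,i}&=u_1S'(x_{i1}+\gamma_1)\,a_2+A_1\Pi\,g_i(\Pi u)+X_1\,(1,\ g_i(\Pi u)),\\
\tilde h_{l,i}&=\tilde z_{l,i}+p(\tilde z_{l,i}+\psi_{l,i}),\\
\tilde z_{l+1,i}&=A_l\tilde h_{l,i}+X_l\,(1,\ t_i,\ Q_l\tilde h_{l,i}).
\end{aligned}$$

Since $a_{L+1}=0$, the mapping $\tilde G=(\tilde z_{L+1,i})_i$ is a limit of $G$. At $u=0$, $X_1=\dots=X_L=0$, Equation A.4 gives $\tilde z_{l,i}=z^0_{l,i}$ and $\tilde h_{l,i}=v_{l,i}$ for $2\le l\le L$. So $\tilde G=y$ there. Differentiating the recursion at this point gives Equation A.1, so the derivative of $\tilde G$ is $\mathcal J$. Lemma 3.1 completes this case.

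**Case $\alpha=0$.** Here the net is plain. Put $v_{1,i}=x_i$. For $2\le l\le L$ we choose $v_{l,i}\in(-\eta,\eta)^{m_l}$, and for all $l$ we set $f_{l,i}=(1,v_{l,i})$.

For $2\le l<L$, almost every choice satisfies (H2) and makes the first coordinates of $v_{l,1},\dots,v_{l,k}$ rationally independent. Fix such a choice.

Take $A_L$ with all minors nonzero, scaled so that the image of $(-\eta,\eta)^{m_L}$ contains every $y_i$. Choose the $v_{L,i}$ so that $A_Lv_{L,i}=y_i$ and the $f_{L,i}$ span. To see that this is possible, complete $A_L$ to an invertible matrix. In the resulting coordinates, $f_{L,i}$ begins with $(1,y_i)$. These entries form a matrix of rank $q+1$, and the others range over an open set.

For $1\le l<L$, almost every $A_l$ has all minors nonzero and makes the $km_{l+1}$ coordinates of the vectors $A_lv_{l,i}$ rationally independent. The reason is that no nontrivial rational combination of $v_{l,1},\dots,v_{l,k}$ vanishes. Fix such matrices. By Lemmas A.1 and A.2, choose $\psi_{l,i}$ with $p(\psi_{l,i})=v_{l,i}$ so that $\mathcal J$ is surjective for $D_{l,i}=\operatorname{diag}p'(\psi_{l,i})$.

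For $2\le l\le L$, let $G_l$ be the mapping obtained by giving layer $l$ the input $\psi_{l,i}+\zeta_{l,i}$ on pattern $i$ and then continuing as in Equation 2.1. Its variables are $X_1,\dots,X_{l-1}$ and the weights and shifts after layer $l$. Write $X_l=(b_l\,|\,X_l')$.

The substitution $W_1=RA_1+X'_1$, $\beta_2=b_1$ gives $z_2(x_i)=RA_1x_i+\zeta_{2,i}$. By Fact 3.1, $G_2$ is a limit of $G$.

For $2\le l<L$, divide the variables $X_1,\dots,X_{l-1}$ of $G_l$ by $R$, and put $W_l=RA_l+X'_l$ and $\beta_{l+1}=b_l$. Layer $l+1$ then receives

$$(RA_l+X_l')\,p(\psi_{l,i}+R^{-1}\zeta_{l,i})+b_l=RA_lv_{l,i}+\zeta_{l+1,i}+o(1).$$

By Fact 3.1, $G_{l+1}$ is a limit of $G_l$.

At $X_1=\dots=X_{L-1}=0$, $W_L=A_L$, $\beta_{L+1}=0$, the mapping $G_L$ has value $y$ and derivative $\mathcal J$. By Lemma 3.1, $y$ is firm for $G_L,G_{L-1},\dots,G_2$, and $G$ in turn. ////

For Theorem 4.3 we need a result of Grohs and Trödler.

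**Fact A.1** (Reference 13, Theorem 1.3) - In a plain tanh net, suppose that every hidden neuron has a nonzero incoming and a nonzero outgoing weight vector. Suppose also that no two neurons of one hidden layer have the same incoming weights and shift, up to a common sign. Then the derivatives of the output with respect to the parameters are linearly independent functions of $x$.

**Proof of Theorem 4.3** - It suffices to prove surjectivity for $k=P$, since smaller $k$ then follow by Fubini's theorem. Put $m=m_L$ and $n=m_{L-1}$. Let $h(x;\omega)\in\mathbb R^n$ be the output of layer $L-1$, where $\omega$ collects the parameters on which it depends.

Fix $\omega$, pairs $(w_j,b_j)\in\mathbb R^n\times\mathbb R$ for $1\le j\le m$, and $a\in\mathbb R^n$, with all entries nonzero and distinct in absolute value. Put $\sigma_j(x)=w_j\cdot h(x;\omega)+b_j$. Fact A.1, applied to two tanh nets, gives two linearly independent families of analytic functions.

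(i) The constant 1 together with, for each $j$, the $n+2$ functions $\tanh\sigma_j$, $\tanh'\sigma_j$, and the components of $(\tanh'\sigma_j)\,h$.

(ii) The $P_1=\dim\omega+n+1$ components of the gradient $g(x)$ of $a\cdot h(x;\omega)+b$ with respect to $(\omega,a,b)$. For $L=2$, their independence is immediate.

Note that $k=P_1+(m-1)(n+2)+2\ge m(n+2)+1$, and that $a\cdot h$ is nonconstant by (ii). The evaluation determinant of independent analytic functions is a nonzero analytic function of the evaluation points. So almost all inputs have three properties:

- family (i) remains independent on $x_1,\dots,x_k$;
- any $P_1$ of the vectors $g(x_i)$ are independent;
- the numbers $a\cdot h(x_i;\omega)$ are rationally independent.

Fix such inputs, and let $V_j\subset\mathbb R^k$ be spanned by the evaluations of the $j$th group in (i).

A constant target is obtained from the output shift alone, so let $y$ be nonconstant. The sum $\mathbb R\mathbf 1+V_1+\dots+V_m$ is direct. Hence $y$ cannot lie in all $m$ of the subspaces obtained by omitting one $V_j$. Renumber the pairs $(w_j,b_j)$ so that

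$$y\notin V=\mathbb R\mathbf 1+V_1+\dots+V_{m-1}.$$

Put $r_i=\sum_{j<m}\tanh\sigma_j(x_i)$, take $c>\max_i|y_i-r_i|$, and let $s=(y-r)/c$. Then $s\notin V$. We shall choose $\psi_i$ with $\sin\psi_i=s_i$, which leaves two possible values for each $\cos\psi_i$.

Form the $k\times k$ matrix whose first $k-P_1$ columns are a basis of $V+\mathbb Rs$ and whose $i$th row ends with $\delta_i\,g(x_i)^T$. Its determinant is affine in each $\delta_i$. It is nonzero if $\delta_i=0$ on $k-P_1$ rows where the first columns are independent and $\delta_i=1$ on the other rows. As in Step 2 of Lemma A.2, we can therefore choose the $\psi_i$ so that it is nonzero at $\delta_i=c\cos\psi_i$.

Now replace $\omega$ by $\omega+u/R$, and give the sine neuron the weights $Ra+\xi$ and the shift $b$. Its input on pattern $i$ is

$$R\,a\cdot h(x_i;\omega)+g(x_i)\cdot(u,\xi,b)+o(1).$$

By Fact 3.1, $G$ has a limit whose $i$th coordinate is

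$$c_0+\sum_{j<m}c_j\tanh\big(w'_j\cdot h(x_i;\omega)+b'_j\big)+c_m\sin\big(\psi_i+g(x_i)\cdot(u,\xi,b)\big).$$

Evaluate this at $c_0=0$, $c_m=c$, $(u,\xi,b)=0$, and $(c_j,w_j',b_j')=(1,w_j,b_j)$ for $j<m$. The value is $y$, and the range of the derivative contains the columns of the nonsingular matrix above. By Lemma 3.1, $y$ is a value of $G$. ////

**Proof of Theorem 4.4** - (a) Let $S_*=S_{1/2}$ be the sigmoid of Example 2.1. Let $U_n$ be the set of sigmoids $S$ for which some $c,c',\tau$ give

$$|cS(t+\tau)+c'-S_*(t)|<1/n\quad\text{for }|t|\le n.$$

This set is open. It is also dense. Indeed, for any sigmoid $S$ and $0<\varepsilon<1$, the sigmoid $(1-\varepsilon)S(t)+\varepsilon S_*(t-\tau)$ lies in $U_n$ for large $\tau$, with $c=1/\varepsilon$ and $c'=1-1/\varepsilon$.

Let $S\in\bigcap_nU_n$. By Remark 3.1, applied to layers $1,\dots,L$, the mapping $G$ for $S_*$ is a limit of the mapping $G$ for $S$. So the conclusion of Proposition 4.1 holds for $S$, for every admissible architecture and all separated inputs. The argument following that proposition shows that $G$ is onto. Since $S$ takes every value in $(-1,1)$, property (a) follows.

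(b) Fix an architecture, an integer $k>P/q$, and $n\ge1$. Let $U$ be the set of sigmoids for which $F([-n,n]^P)$ has measure less than $1/n$ for all inputs.

Let $S_0$ be a Lipschitz sigmoid, with mapping $F_0$. On the cube $[-n,n]^P$, the mapping $F_0$ is Lipschitz. If $\sup|S-S_0|\le\delta$, induction on the layers gives $|F-F_0|=O(\delta)$ on the cube. Neither constant depends on $S$ or on the inputs. So $F([-n,n]^P)$ is covered by $O(\delta^{-P})$ balls of radius $O(\delta)$ and has measure $O(\delta^{kq-P})$.

Thus $U$ contains a neighborhood of every Lipschitz sigmoid. These are dense, by smoothing, so $U$ contains a dense open set. Intersecting over all architectures, $k$, and $n$ gives a residual set with property (b). ////

**Proof of Theorem 4.5** - Let $\chi:\mathbb R\to[0,1]$ be Lipschitz with period 1, equal to 0 on $[0,\frac14]$ and to 1 on $[\frac12,\frac34]$. For a given $k$, put $\lambda=8^{-2k}$ and

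$$g_i(t)=\sum_{r\ge1}\lambda^r\chi(8^{kr+i}t)\qquad(1\le i\le k).$$

These functions are Lipschitz, with values in $[0,1]$. Since $\lambda<\frac12$, there is a Cantor function $\kappa$, continuous and nondecreasing on $[0,1]$, such that

$$\kappa\Big(\sum_r\epsilon_r\lambda^r\Big)=\sum_r\epsilon_r2^{-r}\quad\text{for all digits }\epsilon_r\in\{0,1\}.$$

We claim that for all real $s_1,\dots,s_k$ and all $y\in[0,1]^k$ there is a $b\in[0,1]$ with

$$\kappa\big(g_i(s_i+b)\big)=y_i\qquad(1\le i\le k).\tag{A.5}$$

Write $y_i=\sum_r\epsilon_{ir}2^{-r}$. It suffices to arrange that $\chi(8^{kr+i}(s_i+b))=\epsilon_{ir}$ for all $i$ and $r$. The index $n=kr+i$ runs once through the integers greater than $k$. Condition $n$ holds on closed intervals of length $8^{-n}/4$ that recur with period $8^{-n}$. Each of them has length $2\cdot8^{-(n+1)}$, so it contains an interval for condition $n+1$. A nested sequence of these intervals in $[0,1]$ yields $b$.

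For each $k$ and each tuple of integers $n_1,\dots,n_k$ at mutual distance at least 4, choose a Lipschitz function $g$ on a compact interval that equals $g_i$ on $[n_i,n_i+2]$ for every $i$. Together with the functions $\kappa$, this gives countably many functions $f$. Each is the difference of the two continuous strictly increasing functions $f(t)+Kt$ and $Kt$, for a large constant $K$.

List all these increasing functions as $f_0,f_1,\dots$. On $[\nu,\nu+1]$, let $S$ be a copy of $f_\nu$, rescaled affinely in both variables so that it rises from $1-2^{-\nu}$ to $1-2^{-\nu-1}$. Put $S(-t)=-S(t)$. Then $S$ is a strictly increasing sigmoid. Every $g$ and every $\kappa$ is, on its interval, exactly an affine combination of two $S$-neurons.

Now take distinct inputs. The vectors $h_1(x_i)$ are distinct, so there is a $w$ for which the numbers $s_i=w\cdot h_1(x_i)$ are at mutual distance at least 4. Put $n_i=\lfloor s_i\rfloor$ and take the corresponding $g$. Let the two neurons of layer 2 supply $g(w\cdot h_1+b)$, and let the two neurons of layer 3 apply $\kappa$ to it. By Equation A.5, the range of $G$ contains $[0,1]^k$. Rescaling the last weights and shift gives all of $\mathbb R^k$, so $F$ maps onto $(-1,1)^k$. ////
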